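# Generalization Bounds for Kernel CCA from Compressed Views: A Polynomial Gain over Sketching Needs Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much information the two views in kernel canonical correlation analysis (CCA) must exchange in order to generalize. The views of $n$ samples are held separately and may trade $B$ bits in $R\ge2$ messages, using arbitrary encoders. We consider the top canonical pair under the boundedness and smoothness conditions of Ullah and Arora (2023), with no eigengap. Up to logarithmic factors, the minimax excess generalization error at success probability $2/3$ lies between $R^{-3}B^{-1/6}+\min(n,B)^{-1/4}$ and $R^{-2}B^{-1/6}+\min(n,B)^{-1/4}$. In the worst case, therefore, a method with $n^{o(1)}$ messages needs $n^{1/2-o(1)}$ bits per sample to match the accuracy of uncompressed data, and a single sketch attains this. One bit per sample suffices, up to logarithmic factors in the error, but only with polynomially many messages. The lower bounds already hold for the Gaussian kernel on Boolean cubes of growing dimension.

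## 1 Introduction

Canonical correlation analysis learns from two views of the same object by seeking a function of each view such that the two functions are as correlated as possible (Hotelling, 1936). Kernel CCA takes these functions from reproducing kernel Hilbert spaces (Bach and Jordan, 2002). Fukumizu et al. (2007) proved its consistency. Ullah and Arora (2023) treated it as a learning problem and gave finite-sample bounds on the excess generalization error.

On large data sets, each view is usually first reduced to a short feature vector by random features, the Nyström method or a sketch. Ullah and Arora close by proposing the study of these methods. Two questions arise. How far can a view be compressed before generalization suffers? And does it help to choose the compression of one view after hearing from the other, as alternating least squares does?

We study all compression schemes at once. One party holds each view, local computation is free, and we count only the bits and messages that pass between the parties. It turns out that adaptivity saves a polynomial number of bits, but that in the worst case this saving requires polynomially many messages.

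### 1.1 Our Contributions

All results concern the top canonical pair and are worst-case over the class of Assumption 1.

1. We prove that every protocol with $B$ bits and $R$ messages has excess generalization error $\Omega(R^{-3}(B\log B)^{-1/6})$, whatever the sample size (Theorem 1). Given enough samples, a single sketch attains $\tilde O(B^{-1/6})$. So $B^{o(1)}$ messages do not improve the exponent.

2. We give a protocol with error $\tilde O(R^{-2}B^{-1/6}+\min(n,B)^{-1/4})$, and show that no number of messages removes the second term. The number of messages needed to reach the rate $n^{-1/4}$ with one bit per sample thus lies between $n^{1/36}$ and $n^{1/24}$, up to subpolynomial factors (Corollary 2).

3. For weakly correlated views in high dimension, we show that the number of iterations used by Chebyshev acceleration is optimal among all protocols, up to logarithms. With substantially fewer messages, a protocol must send almost as many bits as a full sketch (Theorem 3).

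The first terms of our upper and lower bounds differ by a factor of $R$, and we do not close this gap.

**Relation to prior work.** Existing analyses of approximate kernel CCA bound the error of particular feature maps (Lopez-Paz et al., 2014; Wang, 2016; Musco and Musco, 2017). In the two-party model, Hadar et al. (2019) determined the cost of estimating one correlation, and Rahmani et al. (2025) that of estimating a whole cross-covariance matrix. Neither task gains polynomially from interaction when the views have equal dimension. The round lower bounds closest to ours assume that the algorithm sees the matrix through linear queries (Simchowitz et al., 2018; Kacham and Woodruff, 2023). Our main technical step removes that assumption in the two-view setting.

| Problem | Access | Result | Reference |
|---|---|---|---|
| Kernel CCA | All data | Error $n^{-1/6}$ to $n^{-1/5}$, gap-dependent | Ullah and Arora (2023) |
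| One correlation | Arbitrary messages | $\Theta(\epsilon^{-2})$ bits | Hadar et al. (2019) |
| Cross-covariance | Arbitrary messages | $\tilde\Theta(d^2\epsilon^{-2})$ bits | Rahmani et al. (2025) |
| Top eigenvector | Matrix-vector products | $\Omega(\log d/\sqrt{\mathrm{gap}})$ queries | Simchowitz et al. (2018) |
| Low-rank recovery | $d^{2-\beta}$ linear queries per round | $\Omega(\log d/\log\log d)$ rounds | Kacham and Woodruff (2023) |
| Kernel CCA | $B^{o(1)}$ arbitrary messages | Error $B^{-1/6+o(1)}$ | Theorem 1 |
| Kernel CCA | At least $B^{1/24}$ messages | Error $\tilde\Theta(B^{-1/4})$ | Theorem 1 |

Table 1: Here $d$ is the dimension and $\epsilon$ the accuracy. The last two rows take $n\ge B$.

**Organization.** Sections 2 and 3 fix the notation and the model. Section 4 states the results, Section 5 outlines the argument, and Section 6 lists what remains open. Complete proofs are in the supplementary material.

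## 2 Preliminaries

Let $\mathrm x$ and $\mathrm y$ be bounded, centered random elements of infinite-dimensional separable Hilbert spaces $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$. Finite-dimensional problems are embedded isometrically. Put $\mathrm C_{\mathcal X}=\mathbb E[\mathrm x\otimes\mathrm x]$, $\mathrm C_{\mathcal Y}=\mathbb E[\mathrm y\otimes\mathrm y]$ and $\mathrm C_{\mathcal{XY}}=\mathbb E[\mathrm x\otimes\mathrm y]$. By Baker (1973), there is a unique contraction $\mathrm C$, supported on the closed ranges of the covariances, such that
$$\mathrm C_{\mathcal{XY}}=\mathrm C_{\mathcal X}^{1/2}\,\mathrm C\,\mathrm C_{\mathcal Y}^{1/2}.$$

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the vector, operator and Frobenius norms. Relative entropy, mutual information and Shannon entropy are $\mathrm{KL}$, $\mathcal I$ and $\mathrm{Ent}$, all in nats. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and a tilde also hides logarithms.

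## 3 Problem Setup and Background

**Functional and kernel CCA.** The top canonical pair maximizes $\langle u,\mathrm Cv\rangle$ over unit vectors. Kernel CCA is the case in which $\mathrm x$ and $\mathrm y$ are centered kernel features of two inputs.

**Excess generalization error.** We use the criterion of Ullah and Arora with one component:
$$\mathcal E(\hat u,\hat v)=\|\mathrm C\|-\langle\hat u,\mathrm C\hat v\rangle .$$

### 3.1 Protocols

Let $(\mathrm x_i,\mathrm y_i)_{i\le n}$ be i.i.d. Alice holds the $\mathrm x_i$ and Bob holds the $\mathrm y_i$. In an *$(n,B,R)$-protocol* they alternate at most $R$ messages, of prescribed lengths totalling at most $B$ bits. A message may be any measurable function of the sender's data, the earlier messages and shared randomness. Alice then outputs a unit vector $\hat u$ and Bob a unit vector $\hat v$.

Feature-based methods are two-message protocols. Alice computes $s$ features per sample in any way she likes from her own view, and sends each with $p$ bits. Bob solves the reduced problem and returns her $s$ coefficients at the same precision. This takes $B\le2nsp$ bits.

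## 4 Main Results

**Assumption 1.** *The variables $\mathrm x,\mathrm y$ are centered, $|\mathrm x|,|\mathrm y|\le1$ almost surely, $\mathrm C\mathrm C^*\preceq\mathrm C_{\mathcal X}$ and $\mathrm C^*\mathrm C\preceq\mathrm C_{\mathcal Y}$.*

The operator inequalities express $\|\mathrm C_{\mathcal X}^{-1}\mathrm C_{\mathcal{XY}}\mathrm C_{\mathcal Y}^{-1/2}\|\le1$ and its mirror image. This is the assumption of Ullah and Arora with norm bound one, without their simplifying requirement of distinct singular values.

Let $\mathcal E^*(n,B,R)$ be the infimum of all $\epsilon$ for which some $(n,B,R)$-protocol has $\mathbb P(\mathcal E\le\epsilon)\ge2/3$ under every law satisfying Assumption 1.

**Theorem 1** (Functional CCA). *For all $n,B,R\ge2$, with $m=\min(n,B)$,*
$$\frac1{R^3(B\log B)^{1/6}}+\frac1{m^{1/4}}\;\lesssim\;\mathcal E^*(n,B,R)\;\lesssim\;\log^5\!B\left(\frac1{R^2B^{1/6}}+\frac1{m^{1/4}}\right).$$
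*The lower bound remains true when the class is restricted to the Gaussian kernel $\exp(-|s-t|^2/(2d))$ with each input uniform on $\{\pm1\}^d$. Here $d$ ranges over all dimensions and is known to both parties.*

With unlimited communication the uniform rate is thus $n^{-1/4}$, up to logarithms. Substituting into Theorem 1 gives the price of attaining it.

**Corollary 2** (Kernel CCA). *Consider protocols with $n$ samples that reach error $n^{-1/4+o(1)}$ with probability $2/3$ on all kernel CCA problems satisfying Assumption 1.*

*(a) If $R=n^{o(1)}$, then $B\ge n^{3/2-o(1)}$. Two messages and $\lceil n^{3/2}\rceil$ bits suffice.*

*(b) If $B=n^{1+o(1)}$, then $R\ge n^{1/36-o(1)}$. With $B=n$, it suffices to use $\lceil n^{1/24}\rceil$ messages.*

**Number of features.** By (a), at subpolynomial precision every feature map needs $n^{1/2-o(1)}$ features in the worst case. This covers random features, Nyström features and sketches. It also bounds the total number of features when they are re-selected $n^{o(1)}$ times using feedback from the other view.

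**Finite-dimensional spaces.** The role of the number of messages is clearest in linear CCA.

**Theorem 3** (Linear CCA). *There is an absolute constant $c_1$ with the following property. Let $L\ge1$ be an integer and $d\ge c_1L^4$. Consider all laws in which $\mathrm x$ and $\mathrm y$ are each uniform on $\{\pm d^{-1/2}\}^d$ and $\|\mathrm C\|\le d^{-1/2}$. The task is to reach $\mathcal E\le1/(2000L^2\sqrt d)$ with probability $2/3$ under each of them.*

*(a) Every protocol for the task, with any $n$, satisfies $B\gtrsim e^{-6R/L}\,d^3/(L^6\log d)$.*

*(b) Some protocol for the task has $R\lesssim L\log^2d$ and $n,B\lesssim L^4d^2\log^5d$.*

The relative accuracy is of order $L^{-2}$. For $L=d^{o(1)}$, the cost is at least $d^{3-o(1)}$ bits as long as $R=o(L\log d)$. It falls to $d^{2+o(1)}$ at some $R=O(L\log^2d)$.

**Comparison with prior works.** The bounds of Ullah and Arora depend on the eigengap and on the top correlation, whereas ours are uniform over the class. The exponent $1/6$ arises in the two settings for unrelated reasons.

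Theorem 3(a) is an analogue, for arbitrary messages, of the query bound of Simchowitz et al. (2018). We borrow from them the use of a spiked Gaussian matrix just above its spectral threshold, and the plan of tracking the overlap with the spike. Their argument conditions on linear answers, which leaves the rest of the matrix Gaussian. A general message does not preserve this structure.

## 5 Proof Sketch

The hard instance has $\mathrm C$ nearly proportional to $M=W+\rho uv^\top$. Here $W$ is an unknown Gaussian matrix, and the spike is barely strong enough to create an outlying singular value. A successful protocol must find vectors correlated with $u$ and $v$.

**Extracting queries from messages.** We regard half of the Gaussian noise in the data as belonging to the protocol. The probability of a transcript is then a smooth function of the remaining data, and its logarithmic gradient has expected squared norm $O(B)$. So only $O(B/\theta)$ directions carry squared gradient above a threshold $\theta$. These *heavy* directions play the part of queries.

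**Bounding the information.** We split the spike into a part orthogonal to the heavy directions on both sides and a remainder. Along the first part, the log-likelihood of the transcript is nearly convex (Lemmas 7 and 8). The remainder can be absorbed by translating $W$. Each operation has a large first-order effect, and both depend on the transcript. We therefore compare the truth with two alternatives, one without the spike and one with a slightly larger spike, and the first-order terms cancel. It follows that each message multiplies the overlap by at most $(1+1/L)^3$, up to a small additive error (Proposition 10).

**The upper bound.** A coarse sketch of $\mathrm C$ serves as a preconditioner for a noisy Chebyshev iteration, in which each sample contributes two scalars.

## 6 Conclusion

For the top canonical pair under Assumption 1, sketching has the optimal worst-case exponent among protocols with subpolynomially many messages. Polynomially many messages improve the exponent from $1/6$ to $1/4$. The exact power of $R$ between these regimes remains open, as does the dependence on the number of canonical pairs. Our bounds concern information exchanged, and we make no claim about running time.

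# Supplementary Material

## A Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $\gamma_r$ be the law of two standard Gaussian vectors with cross-covariance $rI$. We use the following standard facts.

**(F1)** $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$. Also, $\mathcal I(U;V)\le\mathbb E\,\mathrm{KL}(P_{V|U}\|Q)$ for any fixed law $Q$.

**(F2)** (Talagrand, 1996.) Any $\xi\sim\mu$ can be coupled with $g\sim\gamma$ so that $\mathbb E|\xi-g|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.

**(F3)** (Mehler's formula.) Let $g,g'$ be jointly Gaussian, each standard, with cross-covariance $M$. Conditioning on $g'$ maps the $j$th Hermite chaos of $g$ into that of $g'$, with norm at most $\|M\|^j$. In particular, the correlation of a function of $g$ with a function of $g'$ is at most $\|M\|$ in absolute value.

**(F4)** (See Davidson and Szarek, 2001.) Let $W$ be $d\times d$ with i.i.d. $N(0,\sigma^2/d)$ entries. Then $\mathbb E\|W\|\le2\sigma$ and $\mathbb P(\|W\|>3\sigma)\le e^{-d/2}$. A 1-Lipschitz function of i.i.d. $N(0,\sigma^2/d)$ variables has variance at most $\sigma^2/d$.

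**(F5)** Let $h(x)=\mathbb P(x+Z\in A)$, where $Z$ is standard Gaussian and $A$ has positive measure. Differentiation gives
$$\nabla\log h=\mathbb E[Z\mid x+Z\in A],\qquad\nabla^2\log h=\mathrm{Cov}(Z\mid x+Z\in A)-I\succeq-I.$$
By (F2), $|\nabla\log h|^2\le2\log(1/h)$. We call such an $h$ a *smoothed indicator*.

**Lemma 4.** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $P$ be an orthogonal projector determined by a discrete random variable $\omega$. For $0<\lambda<1$,*
$$\tfrac{\lambda d}2\,\mathbb E|Pu|^2\le\mathcal I(u;\omega)+\tfrac12\log\tfrac1{1-\lambda}\;\mathbb E\operatorname{rank}P .$$

*Proof.* Fix $P$ and write a standard Gaussian vector as $g=|g|u$. Jensen's inequality in $|g|^2$ gives $\mathbb Ee^{\lambda d|Pu|^2/2}\le\mathbb Ee^{\lambda|Pg|^2/2}=(1-\lambda)^{-\operatorname{rank}P/2}$. Apply (F1) to the law of $u$ given $\omega$, and average. ∎

## B Proof of the main theorem

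### B.1 The hard instances

Let $M$ be a $d\times d$ matrix with $\|M\|<1$. Let $X_0,Y_0\in\mathbb R^{n\times d}$ have i.i.d. pairs of standard Gaussian rows with cross-covariance $M$. Put $X=X_0+Z$ and $Y=Y_0+Z'$, where $Z,Z'$ are independent standard Gaussian matrices.

A pair of inputs $(s,s')$ consists of the signs of corresponding rows of $X$ and $Y$. For nonempty $J\subseteq[d]$, let $\chi_J(s)=\prod_{i\in J}s_i$. Set
$$\mathrm x=(\sqrt{\lambda_J}\,\chi_J(s))_J,\qquad\mathrm y=(\sqrt{\lambda_J}\,\chi_J(s'))_J,$$
with either of two choices of weights.

- *Linear kernel:* only singletons $J$ are used, and $\lambda_J=1/d$.
- *Gaussian kernel:* $\lambda_J=e^{-1}\cosh^d(1/d)\tanh^{|J|}(1/d)$. These are its centered features, because $\exp(-|s-t|^2/(2d))=e^{-1}\prod_i(\cosh\frac1d+s_it_i\sinh\frac1d)$.

In both cases $|\mathrm x|,|\mathrm y|\le1$ and $\lambda_J\ge(4d)^{-|J|}$.

**Lemma 5.** *If $\|M\|\le d^{-1/2}$, both laws satisfy Assumption 1. If $\bar u,\bar v\in\mathbb R^d$ are the singleton coordinates of the outputs, then*
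$$\|M\|-\bar u^\top M\bar v\le\pi\left(\mathcal E+\tfrac1{2d}\right).\tag{1}$$

*Proof.* We have $\mathrm C_{\mathcal X}=\mathrm{diag}(\lambda_J)$ and $\mathrm C_{JJ'}=\mathbb E\chi_J(s)\chi_{J'}(s')$. The rows of $X/\sqrt2$ and $Y/\sqrt2$ are standard Gaussian with cross-covariance $M/2$.

The Hermite expansion of $\chi_J(s)$ uses only polynomials that are odd in each coordinate of $J$ and constant in the others. So different sets $J$ use disjoint families of polynomials, of degree at least $|J|$. By (F3),
$$|\mathrm C^*w|^2\le\sum_Jw_J^2(4d)^{-|J|}\le\langle w,\mathrm C_{\mathcal X}w\rangle .$$
The other operator inequality is symmetric.

The first Hermite coefficient of the sign function is $\sqrt{2/\pi}$. Hence degree one contributes $M/\pi$ to the singleton block of $\mathrm C$. Higher degrees contribute an operator of norm at most $\|M/2\|^2\le1/(4d)$. This gives (1). ∎

**Lemma 6.** *Let $W$ be as in (F4), let $u,v$ be fixed unit vectors, and put $M=W+\rho uv^\top$ with $\rho^2=(1+1/L)\sigma^2$. If $d\ge c_1L^4$ and $c_1$ is large, then $\|M\|-\|W\|\ge\sigma/(40L^2)$ with probability at least $0.95$.*

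*Proof.* Rotate so that $v=e_1$. Only the first column of $M$ is then shifted. Householder bidiagonalization, as in Dumitriu and Edelman (2002), turns $M$ into a bidiagonal matrix with successive entries $a_1=|Mv|$ and $a_j\sim\sigma d^{-1/2}\chi_{d-\lfloor j/2\rfloor}$ for $j\ge2$, where $\chi_k$ is the chi distribution. Its symmetric dilation is a path with edge weights $a_j$. Hence, for every $w$,
$$\|M\|\,|w|^2\ge2\sum_{j\ge1}a_jw_{j-1}w_j .$$

Put $\alpha_1=\sqrt{2+1/L}$ and $\alpha_j=1$ for $j\ge2$. Since $\mathrm{Var}(a_j)\le\sigma^2/d$, we have $\mathbb Ea_j\ge(1-j/d)\sigma\alpha_j$. Take $w_0=\alpha_1/2$, take $w_j=1-(j-1)/(4L)$ for $1\le j\le4L$, and set the remaining coordinates to zero. Then $|w|^2\le5L$ and
$$2\sum_{j\ge1}\alpha_jw_{j-1}w_j-2|w|^2=\frac{\alpha_1^2}2-w_1^2-\sum_{j\ge1}(w_j-w_{j+1})^2=\frac1{4L}.$$
So $\mathbb E\|M\|\ge\sigma(1-4L/d)(2+1/(20L^2))$, while $\mathbb E\|W\|\le2\sigma$. Both norms have variance at most $\sigma^2/d$, and Chebyshev's inequality completes the proof. ∎

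### B.2 Near-convexity of the likelihood

The next lemma is in the spirit of the Gaussian correlation inequality of Chakrabarti and Regev (2012). We need a version with a linear term and a remainder controlled by entropy.

**Lemma 7.** *Let $h,h':\mathbb R^n\to[0,1]$ have positive Gaussian integrals. Let $\mu\propto h\gamma$ and $\mu'\propto h'\gamma$ be probability measures. Put $K=\mathrm{KL}(\mu\|\gamma)+\mathrm{KL}(\mu'\|\gamma)$ and $\Phi(r)=\int h\otimes h'\,d\gamma_r$. There is a number $\Lambda$ such that*
$$\log\Phi(r)\ge\log\Phi(0)+r\Lambda-4r^2K\qquad\text{for all }|r|\le\tfrac12 .$$

*Proof.* Draw $(g,g')\sim\gamma_r$. Use the couplings of (F2), with independent auxiliary randomness, to generate $\xi=g+\alpha\sim\mu$ from $g$ and $\xi'=g'+\alpha'\sim\mu'$ from $g'$. Then $\mathbb E|\alpha|^2+\mathbb E|\alpha'|^2\le2K$.

The number $\Lambda=\langle\mathbb E\alpha,\mathbb E\alpha'\rangle$ does not depend on $r$, and $|\Lambda|\le K$. Applying (F3) to $\mathbb E[\alpha\mid g]$ and $\mathbb E[\alpha'\mid g']$ gives $|\mathbb E\langle\alpha,\alpha'\rangle-\Lambda|\le|r|K$.

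Let $\psi=\log(d\gamma_r/d\gamma_0)$, so that
$$\psi(x,y)=\text{const}+\frac{2r\langle x,y\rangle-r^2|x|^2-r^2|y|^2}{2(1-r^2)}.$$
We have $\mathbb E\langle\alpha,g'\rangle=r\,\mathbb E\langle\alpha,g\rangle$, and likewise for $\alpha'$. The terms linear in $\alpha,\alpha'$ therefore cancel, and
$$\mathbb E\psi(\xi,\xi')-\mathbb E\psi(g,g')=\frac{2r\,\mathbb E\langle\alpha,\alpha'\rangle-r^2\,\mathbb E(|\alpha|^2+|\alpha'|^2)}{2(1-r^2)}\ge\frac{r\Lambda-2r^2K}{1-r^2}\ge r\Lambda-4r^2K .$$

By data processing, $\mathcal I(\xi;\xi')\le\mathcal I(g;g')=\mathbb E\psi(g,g')$. So the law $\nu$ of $(\xi,\xi')$ satisfies
$$\mathrm{KL}(\nu\|\gamma_r)=K+\mathcal I(\xi;\xi')-\mathbb E\psi(\xi,\xi')\le K-r\Lambda+4r^2K .$$
Finally, $\mathbb E_\nu\log(h\otimes h')=K+\log\Phi(0)$. The claim follows from (F1). ∎

**Lemma 8.** *Let $h_0,h_0'$ be smoothed indicators on $\mathbb R^{n\times d}$. Let $0\le h\le h_0$ and $0\le h'\le h_0'$, with neither $h$ nor $h'$ zero almost everywhere. Let $u',v'\in\mathbb R^d$ have norm at most one, and suppose that*
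$$|(\nabla\log h_0)u'|^2\le\theta\ \text{ on }\{h>0\},\qquad|(\nabla\log h_0')v'|^2\le\theta\ \text{ on }\{h'>0\}.$$
*Put $p(M)=\mathbb E_M[h(X_0)h'(Y_0)]$, and define $p_0(M)$ likewise from $h_0,h_0'$. Let $\delta=\rho u'v'^\top$. If $\|M\|\le\frac12$, $0<\rho\le\frac18$ and $0<\kappa\le1$, then*
$$\log\frac{p(M)}{p(M-\delta)}+\frac1\kappa\log\frac{p(M)}{p(M+\kappa\delta)}\le256\rho^2\left(\theta+\log\frac{p_0(M)}{p(M)}\right).$$

*Proof.* Let $\zeta=(X_1,Y_1)$ have i.i.d. pairs of Gaussian rows with covariances $I-\frac14u'u'^\top$ and $I-\frac14v'v'^\top$, and cross-covariance $M$. Take $(\xi,\xi')\sim\gamma_r$ independent of $\zeta$. Then
$$\left(X_1+\tfrac12\xi u'^\top,\ Y_1+\tfrac12\xi'v'^\top\right)$$
has the law of $(X_0,Y_0)$ with parameter $M+\frac r4u'v'^\top$.

Fix $\zeta$. Regard $h,h_0$ as functions of $\xi$, and $h',h_0'$ as functions of $\xi'$. Let $\Phi_\zeta$ and $K_\zeta$ be as in Lemma 7, and suppose $\Phi_\zeta(0)>0$. That lemma at $r=-4\rho$ and $r=4\kappa\rho$ gives
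$$\log\frac{\Phi_\zeta(0)}{\Phi_\zeta(-4\rho)}+\frac1\kappa\log\frac{\Phi_\zeta(0)}{\Phi_\zeta(4\kappa\rho)}\le128\rho^2K_\zeta.\tag{2}$$

We bound $K_\zeta$ by an argument resembling the HWI inequality of Otto and Villani (2000). As a function of $\xi$, $f=\log h_0$ satisfies $\nabla^2f\succeq-\frac14I$ everywhere by (F5). It also satisfies $|\nabla f|^2\le\theta/4$ on $\{h>0\}$. Couple $\xi\sim\mu\propto h\gamma$ with $g\sim\gamma$ by (F2). Then
$$f(\xi)\le f(g)+\tfrac{\sqrt\theta}2|\xi-g|+\tfrac18|\xi-g|^2\le f(g)+\tfrac\theta2+\tfrac14|\xi-g|^2 .$$
Using $h\le h_0$ and Jensen's inequality,
$$\mathrm{KL}(\mu\|\gamma)\le\mathbb Ef(\xi)-\log\gamma(h)\le\log\frac{\gamma(h_0)}{\gamma(h)}+\frac\theta2+\frac12\mathrm{KL}(\mu\|\gamma).$$
This relative entropy is finite because $h\le1$. Rearranging and adding the two sides,
$$K_\zeta\le2\theta+2\log\frac{\gamma(h_0)\gamma(h_0')}{\Phi_\zeta(0)}.$$

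Now average (2) over $\zeta$, with its law tilted by $\Phi_\zeta(0)/p(M)$. For any $F\ge0$, Jensen's inequality bounds the tilted mean of $\log(F(\zeta)/\Phi_\zeta(0))$ by $\log(\mathbb EF/p(M))$. Applying this to $\Phi_\zeta(-4\rho)$, $\Phi_\zeta(4\kappa\rho)$ and $\gamma(h_0)\gamma(h_0')$ proves the lemma. ∎

### B.3 Bounding the overlap

In both propositions below, $M$ is drawn from a prior. We may then fix the shared randomness, and we may give the parties $X$ and $Y$ in place of their signs.

Let $\Pi_t$ denote the first $t$ messages. For a possible value $\varpi$, the event $\{\Pi_t=\varpi\}$ is a rectangle $\{X\in A_\varpi,\ Y\in A'_\varpi\}$. Here $A_\varpi$ is the set of Alice's inputs consistent with her own messages in $\varpi$, so it does not change when Bob speaks. Values of probability zero are discarded.

Let $\tilde u,\tilde v$ be $\bar u,\bar v$ rounded toward zero to the grid $d^{-2}\mathbb Z^d$. They lie in the unit ball, are within $1/d$ of $\bar u,\bar v$, and have entropy $O(d\log d)$.

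**Proposition 9.** *Fix either kernel and let $d$ be large. If a protocol has $\mathcal E\le1/(10\sqrt d)$ with probability $2/3$ whenever $\|M\|\le d^{-1/2}$, then $\min(n,B)\gtrsim d^2$.*

*Proof.* Take $M=\rho uv^\top$, with $\rho=d^{-1/2}$ and $u,v$ independent and uniform on the sphere. Let $\omega=(\Pi_R,\tilde u,\tilde v)$. Each value of $\omega$ is a rectangle event. Apply Lemma 8 to it with $h_0=h_0'=1$, $\theta=0$, $\kappa=1$ and $\delta=M$. Averaging over $\omega$ gives
$$\mathrm{KL}(P_{\omega|M}\|P_{\omega|0})+\mathrm{KL}(P_{\omega|M}\|P_{\omega|2M})\lesssim\rho^2(B+d\log d).$$
Up to a constant, this step recovers an inequality of Hadar et al. (2019). The full sample has relative entropy at most $n\rho^2$ from its law at $M=0$. Hence $\mathcal I(u;\omega)\lesssim\min(n,B)/d+\log d$, and Lemma 4 gives
$$\mathbb E\langle\tilde u,u\rangle^2\lesssim\frac{\min(n,B)}{d^2}+\frac{\log d}d.$$
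By (1), success implies $\langle\bar u,u\rangle\langle\bar v,v\rangle\ge\frac12$. So the left side is at least $\frac16-\frac2d$. ∎

**Proposition 10.** *Fix either kernel and let $d\ge c_1L^4$. If a protocol has $\mathcal E\le1/(2000L^2\sqrt d)$ with probability $2/3$ whenever $\|M\|\le d^{-1/2}$, then $B\gtrsim e^{-6R/L}d^3/(L^6\log d)$.*

*Proof.* By Proposition 9, $B\ge d\log d$. Put
$$\kappa=\frac1L,\qquad\sigma=\frac1{5\sqrt d},\qquad\rho=\sigma\sqrt{1+\kappa},\qquad\theta=\sqrt{Bd\log d}.$$
Let $u,v$ be independent and uniform on the sphere. Let $\phi$ be the density of the matrix in (F4). Draw $W$ independently from $\phi$ conditioned on $\mathcal G=\{\|W\|\le3\sigma\}$. Then $M=W+\rho uv^\top$ satisfies $\|M\|\le d^{-1/2}$.

*Step 1: heavy directions.* Let $h_\varpi,h'_\varpi$ be the smoothed indicators of $A_\varpi,A'_\varpi$. For $0\le t\le R$, set $G_t=\nabla\log h_{\Pi_t}(X_0)\in\mathbb R^{n\times d}$. Since $h_\varpi(X_0)h'_\varpi(Y_0)=\mathbb P(\Pi_t=\varpi\mid X_0,Y_0)$, fact (F5) gives
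$$\mathbb E\|G_t\|_F^2\le2\,\mathrm{Ent}(\Pi_t\mid X_0,Y_0)\le2B .$$

Write $G_t^\top G_t=\sum_{i\le d}g_ig_i^\top$ with orthogonal vectors $g_i$. Round each $g_i$ with $|g_i|^2>\theta/2$ to a nearest point of $(\sqrt\theta/d)\mathbb Z^d$. Let $\mathcal S_t$ be the list of rounded vectors, and let $P_t$ project onto their span. The squared rounding errors sum to at most $\theta/4$, so
$$\|G_t(I-P_t)\|^2\le\theta/2+\theta/4\le\theta.\tag{3}$$
Each listed vector has a self-delimiting description of $O(d\log d\cdot|g_i|^2/\theta)$ bits. Therefore
$$\mathbb E\operatorname{rank}P_t\lesssim1+B/\theta,\qquad\mathrm{Ent}(\mathcal S_t)\lesssim(1+B/\theta)\,d\log d.\tag{4}$$

Define $\mathcal S'_t,P'_t$ in the same way for Bob. For $t=R+1$, let the two lists consist of $\tilde u$ and of $\tilde v$, so that (4) still holds. The lists are used only in the analysis and are never sent. Put
$$o_t=\mathbb E\left[|P_tu|^2+|P'_tv|^2\right],$$
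and note that $o_0=0$.

*Step 2: the augmented transcript.* Fix $t\le R$ and let
$$\omega=(\Pi_t,\mathcal S_t,\mathcal S'_t,\mathcal S_{t+1},\mathcal S'_{t+1}).$$
Given $\Pi_t=\varpi$, both of Alice's lists are functions of $(X_0,Z)$. Indeed, she computes her next message or her output herself, and if Bob speaks next then $\mathcal S_{t+1}=\mathcal S_t$. The same holds for Bob.

Thus each value of $\omega$ has conditional probability $h(X_0)h'(Y_0)$, with $h\le h_\varpi$ and $h'\le h'_\varpi$. The list $\mathcal S_t$ depends only on $(\varpi,X_0)$, so (3) holds at every point where $h>0$. Likewise for Bob. Lemma 8 therefore applies with
$$u'=(I-P_t)u,\qquad v'=(I-P'_t)v,\qquad\delta=\rho u'v'^\top.$$
The remainder $N=\rho uv^\top-\delta$ satisfies
$$\|N\|_F^2=\rho^2(1-|u'|^2|v'|^2)\le\rho^2(|P_tu|^2+|P'_tv|^2).$$
Both $\delta$ and $N$ are functions of $(u,v,\omega)$ alone.

*Step 3: two comparison laws.* Write $p(\omega\mid M)$ for the law of $\omega$, and set $p(\cdot\mid M)=p(\cdot\mid0)$ when $\|M\|\ge1$. Given $(u,v)$, the true law $\mathbb P$ of $(W,\omega)$ has density $\phi(W)1_{\mathcal G}\,p(\omega\mid M)/\phi(\mathcal G)$. For real $a$, let $\mathbb Q_a$ have density
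$$\phi(W-aN)\,p(\omega\mid M+a\delta).$$
Observe that $M+a\delta=(W-aN)+(1+a)\rho uv^\top$. For each fixed $\omega$ we can translate $W$ by $aN$. This shows that $\mathbb Q_a$ is a probability measure. It also shows that the $\omega$-marginal of $\mathbb Q_{-1}$ does not depend on $(u,v)$. By (F1) and the nonnegativity of relative entropy,
$$\mathcal I(u,v;\omega)\le\mathbb E\left[\mathrm{KL}(\mathbb P\|\mathbb Q_{-1})+\kappa^{-1}\mathrm{KL}(\mathbb P\|\mathbb Q_\kappa)\right].$$

The right side has three contributions.

- The conditioning on $\mathcal G$ contributes $(1+L)\log(1/\phi(\mathcal G))\le1$, by (F4).
- The Gaussian densities contribute the mean of
$$\log\frac{\phi(W)}{\phi(W+N)}+\frac1\kappa\log\frac{\phi(W)}{\phi(W-\kappa N)}=\frac{(1+\kappa)d}{2\sigma^2}\|N\|_F^2 .$$
- By Lemma 8, the likelihoods contribute at most $256\rho^2(\theta+\mathrm{Ent}(\omega\mid\Pi_t,M))$.

Using $\rho^2\le1/d$, (4) and the value of $\theta$, we obtain
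$$\mathcal I(u,v;\omega)\le\tfrac12(1+\kappa)^2d\,o_t+O\left(\sqrt{B\log d/d}\right).$$

*Step 4: the recursion.* The variable $\omega$ determines $P_{t+1}$ and $P'_{t+1}$. Independence of $u$ and $v$ gives $\mathcal I(u;\omega)+\mathcal I(v;\omega)\le\mathcal I(u,v;\omega)$. Apply Lemma 4 with $\lambda=1/(1+\kappa)$, for which $\log\frac1{1-\lambda}=\log(L+1)\le\log d$. With (4), this gives
$$o_{t+1}\le(1+\kappa)^3o_t+O\left(\sqrt{B\log d/d^3}\right).$$
Iterating from $o_0=0$,
$$o_{R+1}\lesssim L\,e^{3R/L}\sqrt{B\log d/d^3}.\tag{5}$$

*Step 5: success forces overlap.* The event of Lemma 6 has probability at least $0.9$ given $\mathcal G$. So with probability at least $1/2$, that event holds and the protocol succeeds. By (1) and $d\ge c_1L^4$, we then have
$$\|W\|+\rho\,|\langle\bar u,u\rangle\langle\bar v,v\rangle|\ge\bar u^\top M\bar v\ge\|M\|-\frac\sigma{80L^2}\ge\|W\|+\frac\sigma{80L^2}.$$
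Since $\rho\le\frac32\sigma$, this implies $\langle\bar u,u\rangle^2+\langle\bar v,v\rangle^2\ge1/(60L^2)$. Hence $o_{R+1}\ge1/(120L^2)-4/d\gtrsim L^{-2}$. Comparison with (5) proves the proposition. ∎

### B.4 The protocols

Call a pair $(a,b)$ of random vectors in $\mathbb R^D$ *normalized* if $|a|^2,|b|^2\le D$ and $\mathbb Eaa^\top,\mathbb Ebb^\top\preceq I$. Each stage below uses fresh samples.

**Lemma 11** (Local reduction). *Let Assumption 1 hold. Suppose the empirical covariances $\hat{\mathrm C}_{\mathcal X},\hat{\mathrm C}_{\mathcal Y}$ are within $\lambda=1/D$ of the truth in operator norm. Let $a$ consist of the coordinates of $(\hat{\mathrm C}_{\mathcal X}+\lambda I)^{-1/2}\mathrm x$ along the top $D$ eigenvectors of $\hat{\mathrm C}_{\mathcal X}$, and define $b$ likewise. Then $(a,b)$ is normalized. Viewed as an operator through these eigenvectors, $\Gamma_D=\mathbb Eab^\top$ satisfies $\|\Gamma_D-\mathrm C\|\le10/\sqrt D$.*

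*Proof.* Put $\Sigma=\hat{\mathrm C}_{\mathcal X}+\lambda I$. Then $\Sigma\succeq\mathrm C_{\mathcal X}$ and $\Sigma\succeq\lambda I$, which gives normalization.

Let $P$ project onto the chosen eigenvectors. The operator $V_{\mathcal X}=P\Sigma^{-1/2}\mathrm C_{\mathcal X}^{1/2}$ is a contraction, and $\Gamma_D=V_{\mathcal X}\mathrm CV_{\mathcal Y}^*$. By Assumption 1,
$$\|(V_{\mathcal X}-I)\mathrm C\|\le\|(V_{\mathcal X}-I)\mathrm C_{\mathcal X}^{1/2}\|\le\|\Sigma^{-1/2}(\mathrm C_{\mathcal X}-\Sigma)\|+\|\Sigma^{1/2}-\mathrm C_{\mathcal X}^{1/2}\|+\|(I-P)\mathrm C_{\mathcal X}^{1/2}\|.$$
The first term is at most $2\sqrt\lambda$. The second is at most $\|\Sigma-\mathrm C_{\mathcal X}\|^{1/2}\le\sqrt{2\lambda}$. The third is at most $\sqrt{2\lambda}$ because $\operatorname{tr}\hat{\mathrm C}_{\mathcal X}\le1$. The sum is below $5\sqrt\lambda$, and the other view is symmetric. ∎

Since $\mathbb E\|\hat{\mathrm C}_{\mathcal X}-\mathrm C_{\mathcal X}\|_F^2$ is at most the reciprocal of the sample size, the hypothesis holds with probability $0.98$ after $100D^2$ samples. No communication is needed.

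**Lemma 12** (Sketch). *Let $(a,b)$ be normalized and $D\ge2$. With two messages, $O(D^2\log D)$ samples and $O(D^3\log D)$ bits, both parties can learn a matrix within $D^{-1/2}$ of $\mathbb Eab^\top$ in operator norm, with probability $0.95$.*

*Proof.* Alice rounds the coordinates of $a$ to neighboring integers, independently and without bias. The result $q$ satisfies $|q|^2\le4D$ and $\mathbb Eqq^\top\preceq\frac54I$, and it has a unary code of $O(D)$ bits.

The matrix $qb^\top$ has mean $\mathbb Eab^\top$ and norm at most $2D$. Both of its second-moment matrices have norm at most $4D$. By the matrix Bernstein inequality (Tropp, 2012), an average of $n_0$ copies has expected error $O(\sqrt{D\log D/n_0}+D\log D/n_0)$. Take $n_0$ to be a large multiple of $D^2\log D$. Bob returns the average with $O(\log D)$ bits per entry. ∎

The next protocol combines three known ideas: momentum for stochastic power iteration (Xu et al., 2018), statistical preconditioning (Garber et al., 2017), and viewing the whole iteration as one random linear map (Jain et al., 2016).

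**Lemma 13** (Refinement). *Let $(a,b)$ be normalized and $\Gamma=\mathbb Eab^\top$. Suppose both parties know $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\Delta$. Let $\epsilon\le\Delta\le1$ and $\ell=\log(eD/\epsilon)$. With $O(\ell^2\sqrt{\Delta/\epsilon})$ messages and $O(\ell^5D/\epsilon^2)$ samples and bits, the parties can find unit vectors with $\hat u^\top\Gamma\hat v\ge\|\Gamma\|-8\epsilon$, with probability $0.9$.*

*Proof.* Let $S=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}$, and define $\hat S$ likewise. For $\mu\in[\|\hat\Gamma\|-2\Delta,\ \|\hat\Gamma\|+\Delta]$, put
$$A=\mu I-S,\qquad F=(\mu+5\Delta)I-\hat S,\qquad H=F^{-1/2}AF^{-1/2},\qquad\eta=\frac\epsilon{6\Delta}.$$
Then $F\succeq3\Delta I$ and $A\preceq F\preceq A+6\Delta I$. It follows that $H\preceq I$, and that:

- (i) if $\mu\le\|\Gamma\|-\epsilon$, then $\lambda_{\min}(H)\le-\eta$;
- (ii) if $z^\top Hz\le\eta|z|^2$, then $w=F^{-1/2}z$ satisfies $w^\top Sw\ge(\mu-2\epsilon)|w|^2$.

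*The test at $\mu$.* Let $\beta$ be a small constant times $1/\ell$, and let the integer $T$ be a large constant times $\ell/\sqrt\eta$. Let $H_j$ be $H$ with $\Gamma$ replaced by its empirical version on a fresh batch of $n_0=\lceil DT/(\beta\eta\Delta^2)\rceil$ samples. Normalization gives
$$\mathbb E|(H_j-H)z|^2\le\nu|z|^2,\qquad\nu=\frac D{n_0\Delta^2}\le\frac{\beta\eta}T .$$
Start from $z_{-1}=0$ and a shared uniform unit vector $z_0\in\mathbb R^{2D}$. Iterate
$$z_{j+1}=2(I-H_j)z_j-z_{j-1}+r_j,$$
where $r_j$ is rounding error. The test *accepts*, and stops, at the first $j\le T$ with $|z_j|^2\ge1/(\beta\eta)$.

To perform a step, write $F^{-1/2}z_j=(w',w'')$. Alice sends the scalars $\langle a_i,w'\rangle$ for the batch, and Bob sends the scalars $\langle b_i,w''\rangle$. Each can then compute one half of the empirical product, and sends it. With unbiased rounding to $O(\ell)$ bits, $r_j$ is centered given the past and the batch, and $|r_j|^2\le\tau^2:=\beta^3/(100DT)$. A step costs $O(1)$ messages and $O(n_0\ell)$ bits.

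*Acceptance yields a good vector.* Let $P_+$ project onto the nonnegative spectrum of $H$, and put
$$Q_j=|P_+z_j|^2+|P_+z_{j-1}|^2-2z_j^\top P_+(I-H)z_{j-1}.$$
Completing the square gives $Q_j\ge z_j^\top P_+(2H-H^2)z_j\ge\max(0,z_j^\top Hz_j)$.

The noiseless recursion conserves $Q_j$. Before stopping, each step of centered noise raises its conditional mean by at most $4\nu/(\beta\eta)+\tau^2$. Since $Q_0\le1$, the stopped value has mean at most $6$, so it is at most $1/\beta$ with probability $1-6\beta$. On that event, an accepted $z_j$ satisfies the hypothesis of (ii).

*The test accepts when $\mu\le\|\Gamma\|-\epsilon$.* Let $e$ be a unit bottom eigenvector of $H$, and define $\vartheta>0$ by $\cosh\vartheta=1-\lambda_{\min}(H)$. By (i), $\sinh^2\vartheta\ge2\eta$ and $\vartheta\ge\sqrt\eta$. The Chebyshev polynomials $U_j$ of the second kind satisfy
$$\|U_j(I-H)\|=\upsilon_j:=\frac{\sinh((j+1)\vartheta)}{\sinh\vartheta},\qquad\upsilon_{j-1-i}\,\upsilon_i\le\frac{\upsilon_j}{\sinh\vartheta}.$$
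For the analysis, continue the recursion up to time $T$, with no rounding after stopping. Then
$$z_j=U_j(I-H)z_0+\sum_{i<j}U_{j-1-i}(I-H)\big[r_i-2(H_i-H)z_i\big],\tag{6}$$
and the summands are orthogonal in $L^2$.

Without rounding, $z_T=\Psi z_0$ for a random matrix $\Psi$ independent of $z_0$. For a fixed unit starting vector, (6) shows that $\alpha_j=\mathbb E|z_j|^2/\upsilon_j^2$ obeys $\alpha_j\le1+(2\nu/\eta)\sum_{i<j}\alpha_i$. Hence $\alpha_T\le e^{2\beta}$. Starting from the eigenvector $e$, we find that $e^\top\Psi e$ has mean $\upsilon_T$ and variance $O(\beta)\upsilon_T^2$. So $|\Psi^\top e|\ge\upsilon_T/2$ with probability $1-O(\beta)$. For the uniform start, with probability $1-O(\beta)$,
$$|\Psi z_0|\ge|\langle\Psi^\top e,z_0\rangle|\ge\frac{\beta\upsilon_T}{2\sqrt{2D}}.$$

The same recursion, applied to the difference of the rounded and unrounded runs, gives $\mathbb E|z_T-\Psi z_0|^2\lesssim T\tau^2\upsilon_T^2$. Thus $|z_T|\ge\beta\upsilon_T/(4\sqrt{2D})$ with probability $1-O(\beta)$. Since $\upsilon_T\ge\exp(T\sqrt\eta)$, this exceeds the acceptance threshold.

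*Bisection.* The left endpoint of the range of $\mu$ is at most $\|\Gamma\|-\epsilon$, and the right endpoint exceeds that value. Test the left endpoint. Then bisect, moving right on acceptance and left otherwise, until the interval has length at most $\epsilon$. This takes $O(\ell)$ tests, which gives the stated costs.

With probability $0.9$, all tests behave as above. The last accepted vector then gives $w=(w',w'')$ with $2w'^\top\Gamma w''\ge(\|\Gamma\|-4\epsilon)|w|^2$. If $\|\Gamma\|>4\epsilon$, normalize $w'$ and $w''$ and use $2|w'||w''|\le|w|^2$. If $\|\Gamma\|\le4\epsilon$, every pair of unit vectors has error at most $8\epsilon$. ∎

### B.5 Completing the proofs

**Theorem 3.** The linear instances of Section B.1 belong to the stated class, because $\mathrm C\mathrm C^*\preceq\mathrm C_{\mathcal X}=I/d$. So (a) is Proposition 10. For (b), apply Lemma 13 to $(\sqrt d\,\mathrm x,\sqrt d\,\mathrm y)$ with $\hat\Gamma=0$, $\Delta=d^{-1/2}$ and $\epsilon=1/(16000L^2\sqrt d)$. ∎

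**Theorem 1, lower bound.** Suppose error $\epsilon$ is achievable on the Gaussian-kernel instances. Apply Proposition 9 with $d=\lfloor(10\epsilon)^{-2}\rfloor$. Either $d$ is bounded by a constant or $m\gtrsim d^2$. In both cases $\epsilon\gtrsim m^{-1/4}$.

Next take $L=R$ and $d=\lfloor(2000R^2\epsilon)^{-2}\rfloor$.

- If $d\ge c_1R^4$, Proposition 10 gives $d^3\lesssim R^6B\log d$, and Proposition 9 gives $\log d\lesssim\log B$. Therefore $\epsilon\gtrsim R^{-2}d^{-1/2}\gtrsim R^{-3}(B\log B)^{-1/6}$.
- If $d<c_1R^4$, then $\epsilon\gtrsim R^{-4}$. Combining this with $\epsilon\gtrsim B^{-1/4}$ gives $\epsilon\gtrsim R^{-3}B^{-1/16}$, which is stronger than required.

**Theorem 1, upper bound.** For a small constant $c$, put
$$D=\left\lfloor\frac{c\sqrt m}{\log^{5/2}B}\right\rfloor,\qquad D'=\min\left\{D,\ \left\lfloor c\Big(\frac B{\log B}\Big)^{1/3}\right\rfloor\right\}.$$
If $D'<441$, the claim is trivial because $\mathcal E\le2$. Otherwise, form the empirical covariances from $100D^2$ samples. Lemma 11 then applies in both dimensions $D$ and $D'$, with nested coordinates.

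Run Lemma 12 in dimension $D'$ and pad the result with zeros. This gives a matrix $\hat\Gamma$ within $\Delta=21/\sqrt{D'}\le1$ of both $\mathrm C$ and $\Gamma_D$.

Let $c_2$ be a large constant. If $R\le c_2\log^2B$, output the top singular pair of $\hat\Gamma$, which has error at most $2\Delta$. Otherwise, run Lemma 13 in dimension $D$ with
$$\epsilon=\max\left\{D^{-1/2},\ \Delta\,(c_2\log^2B/R)^2\right\},$$
which gives error at most $8\epsilon+20/\sqrt D$.

In both cases the protocol uses at most $n$ samples, $B$ bits and $R$ messages, and it succeeds with probability above $2/3$. Its error is $O\big(\log^5B\,(R^{-2}B^{-1/6}+m^{-1/4})\big)$. ∎
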